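# $K_{3,3}$ Minors and Maximum Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a simple graph, and let $e$ be an edge that lies in no $K_{3,3}$ minor of $G$. D. K. Wagner proved that the maximum-flow problem on $G$ with return edge $e$ is solvable in linear time. This paper gives a shorter proof, which also covers directed networks. It rests on the following fact. If, in addition, $G$ is 3-connected and deleting the ends of $e$ leaves no cut node, then every subgraph in which those ends have no common neighbor is planar. Common neighbors are removed by saturating paths of two edges, so no nonplanar case needs separate treatment.

*Key words:* Maximum flow, Planar graphs, $K_{3,3}$ minor

## 1. Introduction

The subject of this paper is the maximum-flow problem; background can be found in Ahuja, Magnanti, and Orlin [1]. An instance $(G,e,u)$ consists of an undirected graph $G$, nonnegative real edge capacities $u$, and a *return* edge $e=st$ of capacity zero joining the source $s$ to the sink $t$. The graph has $n$ nodes and $m$ edges.

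It is convenient to work with arcs. A *network on $G$* is a directed graph on the nodes of $G$ whose arcs have nonnegative capacities and join only nodes adjacent in $G$. Parallel arcs are allowed; they can be merged in linear time, and their flow shared out afterwards. The *value* of a flow is its net outflow at $s$. A *cut* is a node set containing $s$ but not $t$, and its *capacity* is the total capacity of the arcs leaving it. An instance $(G,e,u)$ becomes a network when each edge is replaced by two opposite arcs of the same capacity. Cancelling opposite flows converts a solution back. *Linear time* means linear in the number of nodes, edges, and arcs.

The planar case goes back to Ford and Fulkerson [5]. Hassin [9] reduced it to a shortest-path problem, which Henzinger, Klein, Rao, and Subramanian [10] solved in linear time. With linear-time planar embedding [12], this gives the following result.

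THEOREM 1. *If $G$ is planar and $s$ and $t$ are adjacent, then a maximum flow in any network on $G$ can be found in linear time.* □

D. K. Wagner [17] extended the linear bound to simple graphs having no $K_{3,3}$ minor that contains $e$. His proof decomposes the graph into pieces and analyzes their $K_{3,3}$ subdivisions to show that each piece is planar, "crown-planar", or $K_5$. It then solves each type and combines suitably normalized flows across 3-sums. In a later paper [18], he extended the planar algorithm of Ford and Fulkerson to the same graphs. Chambers and Eppstein [3] obtained an $O(n\log n)$ bound for arbitrary terminals when $K_{3,3}$ minors are excluded altogether.

The purpose here is to prove the theorem of [17] without classifying the pieces. Two observations make this possible. First, contracting $e$ makes every piece planar, and the only graph theory needed to see this is one application of Menger's theorem and the classical description of graphs without $K_{3,3}$. Second, the piece itself becomes planar once flow has been sent along *all* paths $s,v,t$ and the saturated arcs have been deleted. In addition, a leaf piece can be replaced by a single arc, so flows need no normalization. No result of [17] is assumed.

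Several ideas are borrowed. The reduction by 2-sums and the pieces themselves are those of [17]. So is the device of saturating a path $s,v,t$, which is applied there to one triangle at a time. Lemma 1 is a variant of a result of Širáň [13], and is proved in full. Replacing a subnetwork by a small equivalent one is a standard technique; see Truemper [15], Hagerup, Katajainen, Nishimura, and Ragde [7], and [3].

Section 2 contains the graph theory. Section 3 solves the flow problem on 3-connected graphs, and Section 4 proves the main theorem. Section 5 comments on directed graphs, integrality, and crowns.

## 2. Graph Decomposition

Terminology, including $k$-connectivity, follows Diestel [4]. Graphs are simple except in the decomposition of Theorem 4, and parallel edges created by contraction are discarded. A subdivision of $K_{3,3}$ has nine *branch paths* and six *branch nodes*, which fall into two *classes* of three.

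Call $(G,e)$ *admissible* if no $K_{3,3}$ minor of $G$ contains $e$. In that case no $K_{3,3}$ subdivision contains $e$, and every minor of $G$ that retains $e$ is again admissible. The aim of this section is the following theorem.

THEOREM 2. *Let $G$ be 3-connected, let $(G,e)$ be admissible with $e=st$, and suppose that $G\backslash\{s,t\}$ has no cut node. Then every subgraph of $G$ in which $s$ and $t$ have no common neighbor is planar.*

The proof uses a classical result of K. Wagner [19] and Hall [8], and one lemma.

THEOREM 3. *A 3-connected graph with no $K_{3,3}$ subdivision is planar or isomorphic to $K_5$.* □

LEMMA 1. *If $G$ is 3-connected and $(G,e)$ is admissible, then $G/e$ has no $K_{3,3}$ subdivision.*

*Proof.* Suppose it has one, and regard its edges as edges of $G$. At most three of them meet $\{s,t\}$. If both $s$ and $t$ are met, then one of the two is met by exactly one edge, and adding $e$ gives a $K_{3,3}$ subdivision containing $e$. Hence the edges form a $K_{3,3}$ subdivision $K$ in $G$ that misses one end of $e$, say $t$.

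By Menger's theorem, there are three paths $P_1,P_2,P_3$ from $t$ to $K$ that are disjoint apart from $t$ and meet $K$ only in their last nodes $x_1,x_2,x_3$. It may be assumed that $P_1$ begins with $e$. Indeed, follow $e$ and then a path of $G\backslash t$ from $s$ to $K$, stopping at the first node $y\ne t$ of $K\cup P_1\cup P_2\cup P_3$. If $y$ lies on some $P_i$, use this route in place of the part of $P_i$ from $t$ to $y$, and renumber. Otherwise, use it in place of $P_1$.

Fix $j\in\{2,3\}$. The path $P_1\cup P_j$ joins $x_1$ to $x_j$ through $e$. So it is impossible to shrink each branch path of $K$ to one edge in such a way that $x_1$ and $x_j$ become adjacent, since $P_1\cup P_j$ could then replace the edge between them. But such a shrinking exists in each of the following cases.

- The two nodes lie on a common branch path. Keep an edge of that path between them.
- They do not, and one of them is interior to a branch path. Shrink the other eight paths first. Then move this node to the end of its path that lies in the class opposite to the other node.

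Therefore $x_1$ and $x_j$ are branch nodes of the same class, and so $\{x_1,x_2,x_3\}$ is a class. Replacing the three branch paths at a node of the other class by $P_1,P_2,P_3$ gives a $K_{3,3}$ subdivision containing $e$, a contradiction. □

*Proof of Theorem 2.* Let $H:=G\backslash\{s,t\}$. If $H$ has two nodes, then $G$ is planar, so assume that $H$ is 2-connected. A *cross* is a cycle of $H$ with distinct nodes $a,b,c,d$, in this order, such that $a,c$ are adjacent to $s$ and $b,d$ are adjacent to $t$. A cross would give a $K_{3,3}$ subdivision containing $e$, with classes $\{s,b,d\}$ and $\{t,a,c\}$. Thus there is no cross.

Let $w$ be the node of $G/e$ formed from $s$ and $t$. Deleting at most two nodes from $G/e$ leaves a connected graph. This follows from the 2-connectivity of $H$ if $w$ is deleted, and from the 3-connectivity of $G$ otherwise. By Lemma 1 and Theorem 3, $G/e$ is planar or $K_5$.

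Suppose it is $K_5$. Then $H$ is $K_4$, each node of $H$ is adjacent to $s$ or $t$, and each of $s,t$ has at least two neighbors in $H$. So some pair $\{a,c\}$ of neighbors of $s$ in $H$ includes all nodes of $H$ not adjacent to $t$. The remaining nodes $b,d$ complete a cross, a contradiction.

Hence $G/e$ is planar. Draw it and delete $w$. All neighbors of $s$ and $t$ in $H$ lie on the boundary of the face that contained $w$. This boundary is a cycle $C$, because $H$ is 2-connected. Now let $S$ and $T$ be disjoint sets of neighbors in $H$ of $s$ and $t$, respectively. As there is no cross, the nodes of $S$ are consecutive among the nodes of $S\cup T$ around $C$. Thus $e$, the edges from $s$ to $S$, and the edges from $t$ to $T$ can all be drawn in that face without crossings. □

Now let $G$ be any 3-connected graph, so that $H:=G\backslash\{s,t\}$ is connected. For a block $B$ of $H$, define the *piece* $G_B$ as follows. Take the subgraph of $G$ induced by $V(B)\cup\{s,t\}$. For every cut node $z$ of $H$ in $B$, add the edges $sz$ and $zt$ if they are missing.

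LEMMA 2. *If $G$ is 3-connected and $(G,e)$ is admissible, then every piece $G_B$ satisfies the hypotheses of Theorem 2.*

*Proof.* For each cut node $z$ of $H$ in $B$, choose a component of $H\backslash z$ that misses $B$. These components are disjoint, and by 3-connectivity each has neighbors $z$, $s$, and $t$. Contracting each onto its node $z$ shows that $G_B$ is a minor of $G$ retaining $e$. So $(G_B,e)$ is admissible. Also, $G_B\backslash\{s,t\}=B$ is connected and has no cut node.

The piece has at least four nodes. Let $X$ be a set of at most two of them that omits some $r\in\{s,t\}$. Every node of $B\backslash X$ has a path to $r$ in $G\backslash X$. This path stays in $B$ until it first reaches $s$, $t$, or a cut node of $H$, and each of these is equal or adjacent to $r$ in $G_B$. Hence $G_B\backslash X$ is connected, and $G_B$ is 3-connected. □

Graphs that are only 2-connected are handled by the decomposition into triconnected components, due to Tutte [16] and Hopcroft and Tarjan [11]; see also [6]. The components form a tree, and below each is listed after its parent. A *bond* consists of two nodes joined by at least three parallel edges.

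THEOREM 4. *Let $G$ be a simple 2-connected graph with an edge $e$. In $O(m)$ time, one can find graphs $J_1,\dots,J_k$ with $O(m)$ edges in total, each a cycle, a bond, or a simple 3-connected graph, that build $G$ as follows. The graph $F_1:=J_1$ contains $e_1:=e$. For $i>1$, the graphs $F_{i-1}$ and $J_i$ share only one edge $e_i\neq e$ and its two ends, and $F_i:=(F_{i-1}\cup J_i)\backslash e_i$. Finally, $F_k=G$. In each $F_i$, any two edges lie on a common cycle.* □

LEMMA 3. *In Theorem 4, if $(G,e)$ is admissible, then so is every $(J_i,e_i)$, and $m\le 5(n-2)+1$.*

*Proof.* Suppose that $i>1$ and that $(F_i,e)$ is admissible, as it is for $i=k$. A path of $J_i\backslash e_i$ between the ends of $e_i$ shows that $F_{i-1}$ is a minor of $F_i$ retaining $e$. A cycle of $F_{i-1}$ through $e$ and $e_i$ shows that $J_i$ is a minor of $F_i$ with $e$ in the place of $e_i$. The first assertion follows by downward induction.

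Let $J_i$ have $n_i$ nodes. Apart from the ends of $e_i$, at most $5(n_i-2)$ pairs of nodes are adjacent in $J_i$. This is clear for cycles and bonds. If $J_i$ is 3-connected, delete the ends of $e_i$. By Lemma 2 and Theorem 2, what remains has planar blocks, so it is planar and has at most $3(n_i-2)$ edges. At most $2(n_i-2)$ edges join it to the deleted nodes.

Every edge of $G$ other than $e$ is counted in the first $J_i$ in which its ends are adjacent. Since $\sum_i(n_i-2)=n-2$, the bound follows. □

## 3. The 3-Connected Case

In this section, $G$ is 3-connected and $(G,e)$ is admissible. The first lemma solves the problem on one piece, and the second joins two solutions.

LEMMA 4. *A maximum flow in any network on a piece $G_B$ can be found in linear time.*

*Proof.* Merge parallel arcs, and delete the arcs entering $s$ or leaving $t$. For each node $v$ of $B$, let $\mu_v$ be the smaller of the capacities of the arcs $(s,v)$ and $(v,t)$, a missing arc having capacity zero. Subtract $\mu_v$ from both capacities, and delete all arcs of capacity zero.

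What remains is a network on a subgraph of $G_B$ that contains $e$ and in which $s$ and $t$ have no common neighbor. This subgraph is planar by Lemma 2 and Theorem 2, so Theorem 1 provides a maximum flow. Add $\mu_v$ units along each path $s,v,t$. Exactly one of $(s,v)$ and $(v,t)$ leaves any given cut, so the subtraction lowered every cut capacity by $\sum_v\mu_v$. By the Max-Flow-Min-Cut Theorem, the resulting flow is maximum. □

LEMMA 5. *Let $N$ be the union of arc-disjoint networks $N'$ and $N''$ whose common nodes are exactly $s$, $t$, and $z$. Let $\alpha$ and $\beta$ be the least capacities of cuts of $N''$ that exclude and include $z$, respectively. Define new arcs $f:=(s,z)$ and $g:=(z,t)$ if $\alpha\ge\beta$, and $f:=(z,t)$ and $g:=(s,z)$ otherwise.*

*Let $x'$ be a maximum flow in $N'+f$, where $f$ has capacity $|\alpha-\beta|$. Let $x''$ be a maximum flow in $N''+g$, where $g$ has capacity $x'_f$. Then $x'$ and $x''$, with $f$ and $g$ discarded, form a maximum flow in $N$.*

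*Proof.* Reversing all arcs and exchanging $s$ with $t$ exchanges $\alpha$ with $\beta$, so assume that $\alpha\ge\beta$. Let $\nu$ be the value of $x'$, and let $\gamma:=x'_f\le\alpha-\beta$.

In $N''+g$, the least capacity of a cut including $z$ is $\beta+\gamma$, and that of a cut excluding $z$ is $\alpha\ge\beta+\gamma$. Thus $g$ leaves a minimum cut, so $x''$ saturates $g$ and has value $\beta+\gamma$. Discarding $f$ and $g$ removes $\gamma$ units entering $z$ and $\gamma$ units leaving it. The result is therefore a flow in $N$, of value $(\nu-\gamma)+(\beta+\gamma)=\nu+\beta$.

Take a minimum cut of $N'+f$, and unite it with a cheapest cut of $N''$ that agrees with it on $z$. In $N$, the union has capacity $\nu+\beta$ if it includes $z$, and $\nu-(\alpha-\beta)+\alpha=\nu+\beta$ if it does not. Hence the flow is maximum. □

Now let $N$ be a network on $G$. List the blocks $B_1,\dots,B_k$ of $G\backslash\{s,t\}$ so that each $B_i$ with $i>1$ meets the union of its predecessors in a single node $z_i$. This takes linear time [14]. Assign each arc of $N$ to one piece containing both of its ends, and let $N_i$ be the resulting network on $G_{B_i}$.

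**algorithm** blockflow;
**begin**
 **for** $i=k,\dots,2$ **do**
  **begin**
   find $\alpha,\beta$ and the arcs $f_i,g_i$ of Lemma 5 for $N''=N_i$ and $z=z_i$;
   add $f_i$, with capacity $|\alpha-\beta|$, to one $N_j$ with $j<i$ and $z_i\in V(B_j)$;
  **end**;
 find a maximum flow in $N_1$;
 **for** $i=2,\dots,k$ **do**
  find a maximum flow in $N_i+g_i$, the capacity of $g_i$ being the flow on $f_i$;
 discard all arcs $f_i$ and $g_i$;
**end**;

PROPOSITION 1. *If $G$ is 3-connected and $(G,e)$ is admissible, then Algorithm Blockflow finds a maximum flow in any network on $G$ in linear time.*

*Proof.* Let $M_i$ be the union of $N_1,\dots,N_i$ as they stand when the first loop has treated all indices greater than $i$. Then $M_k=N$, and $M_{i-1}$ arises from $M_i$ by replacing $N_i$ with $f_i$. The algorithm finds a maximum flow in $M_1$. By Lemma 5, step $i$ of the second loop turns a maximum flow in $M_{i-1}$ into one in $M_i$. This proves correctness.

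The number $\alpha$ is the maximum-flow value of $N_i$ with an extra arc $(z_i,t)$ whose capacity is the total capacity of $N_i$. The number $\beta$ is obtained in the same way from $(s,z_i)$. Since $z_i$ is a cut node, it is adjacent to $s$ and $t$ in every piece containing it. Thus every network that is solved is a network on a piece, and Lemma 4 is called at most three times per piece.

Finally, $\sum_i|V(B_i)|\le 2n$, each piece has at most $2|V(B_i)|+1$ edges outside $B_i$, and only $O(k)$ arcs are created. The total time is therefore linear. □

## 4. A Maximum-Flow Algorithm

The main result can now be proved.

THEOREM 5. *Let $G$ be simple and have no $K_{3,3}$ minor containing $e$. Then the maximum-flow problem $(G,e,u)$ can be solved in linear time. More precisely, the block containing $e$ is found in $O(n+m)$ time, and a maximum flow, which is zero outside this block, is then found in $O(n)$ time. In particular, the total time is $O(n)$ if $G$ is 2-connected, or whenever $m=O(n)$.*

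This is Theorem 3 of [17]. The bound is written there as $O(n)$, and the proof takes $m=O(n)$ from the outset. The term $m$ is shown here because blocks not containing $e$ may be dense, in which case merely listing the flow on every edge takes order $m$ steps.

*Proof.* (I) *Reduction to the 2-Connected Case*

Every path from $s$ to $t$ lies in the block containing $e$, so only this block matters. It is found by depth-first search [14]. If it consists of $e$ alone, the problem is trivial. So assume that $G$ is 2-connected. By Lemma 3, $m=O(n)$.

(II) *Reduction to the 3-Connected Case*

Compute $J_1,\dots,J_k$ as in Theorem 4, and write $e_i=p_iq_i$. Convert the instance to a network, and place each arc in a network $N_i$ on the graph $J_i$ that holds its edge. In any network on $J_i$, a maximum flow from either end of $e_i$ to the other can be found in linear time. This follows from Theorem 1 for cycles and bonds, and from Lemma 3 and Proposition 1 otherwise.

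For $i=k,\dots,2$, compute and store maximum flows in $N_i$ from $p_i$ to $q_i$ and from $q_i$ to $p_i$. Replace $N_i$ by two arcs $(p_i,q_i)$ and $(q_i,p_i)$ with the respective flow values as capacities. Put these arcs into the network on the earlier graph $J_j$ that contains $e_i$.

Such a replacement preserves the maximum-flow value. Indeed, $N_i$ meets the remaining network only in $p_i$ and $q_i$, and its other nodes differ from $s$ and $t$. Any flow therefore restricts on $N_i$ to a flow from one of $p_i,q_i$ to the other, which can be moved onto the corresponding new arc. Conversely, suppose that the new arcs carry a net amount $\lambda\ge0$ from, say, $p_i$ to $q_i$. This amount can be moved into $N_i$ by scaling the stored flow from $p_i$ to $q_i$ down to value $\lambda$.

Now find a maximum flow in $N_1$, and undo the replacements for $i=2,\dots,k$ as just described. The result is a maximum flow in the original network. Each $N_i$ is solved at most twice, and these networks have total size $O(m)=O(n)$. □

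## 5. Directed Graphs and Further Remarks

Opposite arcs were never required to have equal capacities. Hence Theorem 5 holds for directed graphs without parallel arcs, provided the underlying simple graph, with the return edge $e$ included, has no $K_{3,3}$ minor containing $e$.

The scaling in step (II) can be avoided if integer flows are wanted. Delete the arcs entering $p_i$ before computing the stored flow $x$ from $p_i$ to $q_i$. Given $\lambda$, greedily choose numbers $0\le y_a\le x_a$ with sum $\lambda$ on the arcs $a$ leaving $p_i$. Use them as the capacities of these arcs, and solve $N_i$ once more. A path decomposition of $x$ shows that the new maximum value is $\lambda$. With this change, the time remains linear, and integer capacities yield an integer flow.

Although crowns were not needed, the proof of Theorem 2 explains them. Let $S$ and $T$ be the full neighbor sets of $s$ and $t$ on $C$. Two overlapping bridges of a cycle either have four alternating attachments or have the same three attachments [2, Theorem 9.2]. Since there is no cross, either $S$ and $T$ lie on edge-disjoint subpaths of $C$, or $S=T$ consists of three nodes. The first case gives a planar graph, and the second gives $K_5$ or a crown-planar graph. With Lemma 2, this recovers the necessity half of the decomposition theorem [17, Theorem 1].

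The sufficiency half of that theorem needs the further condition that the three nodes lie on a common face. For example, $K_{3,4}$ with an edge $e$ added inside the larger class is crown-planar as defined in [17], yet it has a $K_{3,3}$ minor containing $e$. This does not affect the flow theorem.
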